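# A Zero–One Law for Sensitivity Analysis in Monotone Structural Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensitivity analysis is informative only if a small violation of an assumption forces a small bias. Cinelli et al. (2019) derive sensitivity curves for linear structural causal models (SCMs) and leave nonlinear models open. We determine when small violations force small bias in acyclic SCMs with a positive error density and continuously differentiable mechanisms, each strictly increasing in a scalar error. No quantitative smoothness bounds are imposed, and treatments are assigned by a policy with a density. The analyst may bound, in total variation, the failure of any list of marginal independencies among errors, and may bound the misspecification of any set of direct effects. At every model satisfying the listed independencies, one of two things happens. Either the worst-case total variation error in the interventional distribution vanishes with the bound, or it equals one for every positive bound. A polynomial-time graphical criterion decides which. Effects identified by do-calculus withstand small violations of independence. Instrumental variable designs do not, even where the effect is point identified and the data are exactly linear and Gaussian.

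## 1. Introduction

Causal conclusions drawn from observational data rest on assumptions that few analysts believe to hold exactly. The usual hope is that nearly correct assumptions give nearly correct conclusions. Sensitivity analysis turns this hope into a calculation.

The model for such calculations is the study of smoking and lung cancer by Cornfield et al. (1959). They showed that a hidden factor could account for the observed association only if its strength exceeded an explicit threshold. The argument persuaded because the threshold was large. Had it been zero, no expert judgment about the weakness of confounders could have helped.

Cinelli, Kumor, Chen, Pearl and Bareinboim (2019) set out to automate such reasoning for arbitrary graphs. For linear SCMs, they ask which sets of sensitivity parameters are *admissible* for a target, and they give a sound but incomplete algorithm. Much of its power comes from instruments. They name nonlinear models as a direction for future work.

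There are good reasons to expect an extension. When mechanisms increase in their errors, instruments can identify causal effects without a functional form (Imbens & Newey, 2009; Torgovitsky, 2015; D'Haultfœuille & Février, 2015). The same class supports counterfactual identification (Nasr-Esfahany et al., 2023; Chen & Du, 2025) and sensitivity analysis under a Gaussian copula (Balgi et al., 2024).

We show that the extension has an exact graphical boundary. All results concern the monotone SCMs of Section 2, whose derivatives are not subject to prior bounds. Our contributions are as follows.

1. We prove a zero–one law. As the tolerated violation shrinks, the worst-case total variation error either tends to zero or stays at one. The verdict is the same at every baseline model that satisfies the stated independencies.
2. We give a sound and complete polynomial-time algorithm for this verdict, covering arbitrary lists of marginal independence restrictions and arbitrary sets of bounded direct effects.
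3. We show that in the second case an arbitrarily small violation explains away the effect on an outcome's threshold probabilities. For linear Gaussian baselines with generic coefficients, this remains true when dependence is measured by mutual information and rival models must have additive errors.

Several forms of instability are already known. Schulman & Srivastava (2016) study condition numbers of identification in discrete models. Maclaren & Nicholson (2019) and Bellot (2026) show that identified causal functionals can be discontinuous. Closest to our negative result, Deaner (2019) shows that nonparametric instrumental regression is very sensitive to invalid instruments, and Canay et al. (2013) show that failures of completeness are dense in total variation. These two papers concern the inversion of a conditional moment restriction. Our result also reaches control-function identification, which needs no such inversion, and it classifies every graph.

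The trees in our criterion generalize the C-trees of Shpitser & Pearl (2006), which also govern global identifiability of linear models (Drton et al., 2011). Those works construct *some* unidentified model on an offending graph. We construct rivals next to *every* model, including identified ones.

Section 2 fixes notation, and Section 3 formalizes the problem through an example. Section 4 states the theorems, Section 5 gives the algorithm, and Section 6 applies it. All proofs are in the Appendix.

## 2. Preliminaries

Let $G$ be a directed acyclic graph with nodes $1,\dots,n$ in topological order. A *monotone SCM* $M$ consists of equations
$$V_i=f_i(V_{Pa(i)},U_i)$$
and a strictly positive density $\mu$ for $U$ on $\mathbb R^n$. Each $f_i$ is $C^1$ and has $\partial f_i/\partial u>0$. For fixed parents it maps $\mathbb R$ onto $\mathbb R$. Errors are *additive* if $f_i=\varphi_i(v_{Pa(i)})+u$, as in linear Gaussian models.

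Solving the $i$th equation for its error gives $U_i=g_i(V)$. We specify a mechanism by either $f_i$ or $g_i$. With $\partial_i=\partial/\partial v_i$, the observational density is
$$P(v)=\mu(g(v))\prod_i\partial_i g_i(v).$$
We use the same symbol for a law and its density. Total variation distance, $\mathrm{TV}$, takes values in $[0,1]$.

Fix disjoint nonempty sets $X$ of treatments and $Y$ of outcomes. A *policy* is a density $\pi$ on $\mathbb R^X$. It replaces the equations of $X$ by a draw from $\pi$ independent of $U$. The resulting law of $V$ is $P^\pi$, and our target is its marginal $P^\pi_Y$. Policies may be as concentrated as desired. We exclude point masses because a mechanism can be altered near one treatment value at almost no observational cost, even in a randomized trial.

## 3. Identification and small violations

Consider an instrumental variable model,
$$V_x=V_z+U_x,\qquad V_y=\lambda V_x+U_y,$$
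with Gaussian errors and $V_z=U_z$ independent of $(U_x,U_y)$. Suppose an analyst distrusts linearity but accepts monotonicity. The control-function formula of Imbens & Newey (2009) still identifies $P^\pi_y$ from these data.

A skeptic now proposes a second model. Writing $\{\cdot\}$ for the fractional part, it reads
$$V_x=\lfloor kV_z\rfloor/k+U'_x,\qquad V_y=\lambda V_x-L\{kV_x\}+U'_y .$$
It reproduces the data exactly if
$$U'_x=U_x+\{kV_z\}/k,\qquad U'_y=U_y+L\{kV_x\}.$$
Since $\{kV_x\}=\{kU'_x\}$, the new errors are a fixed function of $(U_x+\{kV_z\}/k,\;U_y)$. Given $V_z$, this pair is Gaussian with its mean shifted by less than $1/k$. The instrument is therefore independent of the new errors up to $O(1/k)$ in total variation, whatever the value of $L$.

Under a policy, however,
$$V_y=\lambda V_x+U_y+L\big(\{kU'_x\}-\{kV_x\}\big),$$
and the two fractional parts no longer cancel. For large $k$ and $L$, the outcome exceeds a given threshold with probability near $1/2$, under a low dose and a high dose alike. A negligible violation has erased the effect. The skeptic's equations have jumps, but the general construction below does not.

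To formalize this, let the sensitivity parameters be specified by $\theta=(\mathcal I,\mathcal K)$.

- $\mathcal I$ is a list of pairs $(A,B)$ of disjoint sets of nodes, each standing for the restriction $U_A\perp U_B$. A graph with bidirected edges supplies all pairs not joined by such an edge. Any other list is also allowed.
- $\mathcal K$ is a set of directed edges whose effects are approximately known. The other directed edges are *free*. A doubted exclusion restriction is represented by adding its edge to both $G$ and $\mathcal K$.

Let $v^0_{Pa(i)}$ be $v_{Pa(i)}$ with zeros in the coordinates whose edge into $i$ belongs to $\mathcal K$. Define
$$a_i(v)=f_i\big(v^0_{Pa(i)},\,g_i(v)\big).$$
This is the value of $V_i$ with those direct effects removed. In a linear model it is the auxiliary variable of Chen et al. (2016). If all edges into $i$ are free, then $a_i(v)=v_i$.

Throughout, the *baseline* $M$ is any monotone SCM that satisfies the restrictions in $\mathcal I$.

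**Definition 1 (Rival).** *A monotone SCM $M'$ on $G$ is a $\delta$-rival of $M$ if:*

- *(a) $\mathrm{TV}(P',P)\le\delta$;*
- *(b) $\mathrm{TV}(\mu'_{A\cup B},\,\mu'_A\otimes\mu'_B)\le\delta$ for every $(A,B)\in\mathcal I$;*
- *(c) $P\big(|a'_i-a_i|+|\partial_i a'_i-\partial_i a_i|>\delta\big)\le\delta$ for every $i$.*

Condition (b) says that each restriction can be restored by changing the errors of at most a fraction $\delta$ of the units. It is close in spirit to the proportion of confounded units of Bonvini & Kennedy (2022). Condition (c) says that the postulated direct effects, and their slopes in $v_i$, are nearly right for nearly all units.

**Definition 2 (Admissibility).** *The worst-case bias is*
$$W(\delta)=\sup\{\mathrm{TV}(P'^{\pi}_Y,P^\pi_Y):M'\text{ is a $\delta$-rival of }M\}.$$
*We call $\theta$ admissible if $W(\delta)\to0$ as $\delta\downarrow0$.*

Point identification is the weaker statement $W(0)=0$.

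## 4. Admissible parameters in monotone SCMs

In the example, the low-order digits of $V_x$ carried information from $U'_x$ to the equation of $y$. No restriction separated these two nodes. The following definition describes all sets that can carry information in this way.

**Definition 3 ($\theta$-tree).** *A pair $(A,B)$ splits a set $C$ if $C\subseteq A\cup B$ and $C$ meets both $A$ and $B$. A set $C\ni j$ is a $\theta$-tree with root $j$ if:*

1. *no pair in $\mathcal I$ splits $C$; and*
2. *every other node of $C$ has a directed path to $j$ inside $C$ whose last edge is free.*

For a graph with bidirected edges, the first condition says that the bidirected edges inside $C$ connect it.

Let $D$ be the set of nodes with a directed path to $Y$ that contains no node of $X$. It includes $Y$.

**Theorem 1 (Zero–one law).** *Let $M$ be any monotone SCM satisfying $\mathcal I$, and let $\pi$ be any policy.*

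1. *If no $\theta$-tree with root in $D$ meets $X$, then $W(\delta)\to0$ as $\delta\downarrow0$.*
2. *Otherwise, $W(\delta)=1$ for every $\delta>0$.*

No rank, faithfulness or genericity condition is involved. In particular, the strength of an instrument has no bearing on the verdict. Part 2 follows from a more specific statement.

**Theorem 2 (Explaining away).** *Let $M$ be a monotone SCM satisfying $\mathcal I$. Suppose a $\theta$-tree with root $j$ meets $X$, and $j$ has a directed path avoiding $X$ to some $y\in Y$, possibly with $j=y$. For any $\delta,t>0$ and any finite set of policies, there is a $\delta$-rival such that, under each of these policies,*
$$P'^{\pi}(V_y>t)>\tfrac12-\delta\quad\text{and}\quad P'^{\pi}(V_y<-t)>\tfrac12-\delta. \tag{1}$$
*The rival can be chosen to satisfy $\mathcal I$ exactly. Alternatively, it can be chosen with $P'=P$. If $M$ has additive errors, so does the rival.*

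By (1), the risk difference between two of the policies is below $2\delta$ in absolute value at every threshold in $[-t,t]$. The version with $\mathcal I$ exact has a further consequence. Any identification formula for $P^\pi_Y$ that is valid for all monotone SCMs satisfying $\mathcal I$ on such a graph would be nowhere continuous in total variation.

Three ideas lie behind Theorem 2. First, we perturb the mechanisms in the tree so that one hidden digit of each variable equals the sum of the digits of its error and its tree parents. This plants a parity construction, like that of Shpitser & Pearl (2006), inside the given model. Second, we shift the error of the root by a large multiple of this sum and subtract the same amount in its mechanism. The two shifts cancel until an intervention cuts the tree. Third, ordinary digits are destroyed by mechanisms whose slope varies, so we construct a digit that survives a fine grid of rescalings (Lemma 2).

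The phenomenon is not confined to total variation.

**Corollary 1 (Mutual information).** *In Theorem 2, let $M$ be linear Gaussian. Suppose the total effect of $j$ on $y$ along paths avoiding $X$ is nonzero, as it is for generic coefficients. Then (1) holds for a $\delta$-rival with additive errors, $P'=P$, and mutual information $I(U'_A;U'_B)\le\delta$ for all $(A,B)\in\mathcal I$.*

Part 1 of Theorem 1 transfers to mutual information by Pinsker's inequality. For these baselines the zero–one law therefore holds on both scales.

## 5. Algorithmic verification of admissibility

There may be exponentially many $\theta$-trees, but each root has a largest one.

> **Algorithm 1** MAXTREE$(G,\theta,j)$
>
> 1. Set $S\leftarrow\{1,\dots,j\}$.
> 2. Keep in $S$ only $j$ and the nodes with a directed path to $j$ inside $S$ whose last edge is free.
> 3. If some pair in $\mathcal I$ splits $S$, intersect $S$ with the side containing $j$ and return to line 2.
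> 4. Output $C_j=S$.

**Proposition 1.** *The set $C_j$ is a $\theta$-tree and contains every $\theta$-tree with root $j$. Hence $\theta$ is admissible if and only if $C_j\cap X=\emptyset$ for all $j\in D$.*

Each split removes a node, so there are at most $n$ passes per root. A pass takes one graph search and one scan of $\mathcal I$. When $\mathcal I$ is given by bidirected edges, line 3 takes the bidirected component of $j$ in $S$, and the list need not be written out.

## 6. Canonical examples

Table 1 applies the algorithm with $X=\{x\}$ and $Y=\{y\}$. Here $G_A$ is the running example of Cinelli et al. (2019), with edges $z\to x\to y$, $z\leftrightarrow x$ and $z\leftrightarrow y$.

| Design | Directed edges | $\theta$ | $C_y$ | $W(0^+)$ |
|---|---|---|---|---|
| Back-door | $z\to x\to y$, $z\to y$ | $(\{y\},\{z,x\})$ | $\{y\}$ | 0 |
| Front-door | $x\to w\to y$ | $(\{w\},\{x,y\})$ | $\{y\}$ | 0 |
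| $G_A$, weak $z\leftrightarrow x$ | $z\to x\to y$ | $(\{x\},\{z,y\})$ | $\{y\}$ | 0 |
| $G_A$, weak $z\leftrightarrow y$ | $z\to x\to y$ | $(\{y\},\{z,x\})$ | $\{y\}$ | 0 |
| $G_A$, $z\to x$ nearly known | $z\to x\to y$ | $(\{x\},\{y\})$, $z\to x$ | $\{z,x,y\}$ | 1 |
| Instrument | $z\to x\to y$ | $(\{z\},\{x,y\})$ | $\{x,y\}$ | 1 |

*Table 1: Limiting worst-case bias, valid at every baseline satisfying the listed independence.*

In the linear theory, all three parameters of $G_A$ give sensitivity curves. Here the two confounding parameters remain admissible and the direct effect does not. More generally, a free edge $x\to y$ together with $x\leftrightarrow y$ forms a $\theta$-tree, however many instruments are added.

Now let $\mathcal K=\emptyset$ and let $\mathcal I$ come from bidirected edges. An offending tree and its root then form a hedge in the sense of Shpitser & Pearl (2006). Thus $\theta$ is admissible for every effect identified by do-calculus.

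The converse fails. Take $x_1\to y_1$, $x_2\to y_2$ and $x_1\leftrightarrow y_2\leftrightarrow y_1\leftrightarrow x_2$. The joint effect on $(y_1,y_2)$ has a hedge but no offending tree. In this graph monotonicity adds identifying power that does withstand small violations.

## 7. Conclusion

For monotone SCMs, whether small violations in the sense of Definition 1 force small bias is a graphical question, and Algorithm 1 answers it. When the answer is negative, no positive tolerance gives a nontrivial bound on the total variation error. An analyst who relies on an instrument must then add information that Definition 1 omits, such as a functional form or a numerical bound on the roughness of the mechanisms. Our rivals oscillate rapidly, and Theorem 2 does not apply once such a bound is fixed.

Three questions remain open. Part 1 of Theorem 1 gives no rate. Our dependence parameters are centered at independence, rather than at a known nonzero dependence. Finally, we have not treated sensitivity models that bound a density ratio uniformly.

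# Appendix

## A. Proof of Proposition 1 and a change of variables

**Proof of Proposition 1.** The output is a $\theta$-tree by the stopping rule. Any $\theta$-tree $C$ with root $j$ starts inside $S$ and survives line 2. If $(A,B)$ splits $S$ and $j\in A$, then $C\subseteq A\cup B$. Since $C$ is not split, $C\subseteq A$, so $C$ survives line 3. The last claim then follows from Theorem 1, whose proof uses only the first. ∎

Convergence *in measure* will mean convergence in Lebesgue measure on bounded sets. This is equivalent to convergence in probability under any fixed positive density. By Scheffé's lemma, densities that converge in measure to a density converge in $L^1$.

Call a measurable map $R$ from $\mathbb R^p$ to a product of open intervals *triangular* if $R_i$ depends only on $v_{\le i}$ and, for almost every $v_{<i}$, is a locally absolutely continuous bijection in $v_i$ onto the $i$th interval, with $\partial_iR_i>0$ almost everywhere. Put
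$$R^\#\psi=(\psi\circ R)\prod_i\partial_iR_i .$$
Changing variables one coordinate at a time shows that $R^\#$ is a bijective $L^1$ isometry. Moreover, $V$ has density $R^\#\psi$ exactly when $R(V)$ has density $\psi$.

**Lemma 1.** *Let $R^k$ and $R$ be triangular maps with the same range. Suppose $R^k_i\to R_i$ and $\partial_iR^k_i\to\partial_iR_i$ in measure for all $i$. Then $\psi^k\to\psi$ in $L^1$ if and only if $(R^k)^\#\psi^k\to R^\#\psi$ in $L^1$.*

*Proof.* Let $\psi\ge0$ be continuous with compact support. Then $(R^k)^\#\psi\to R^\#\psi$ in measure, and all these functions have the same integral. Scheffé's lemma gives convergence in $L^1$. By linearity, density and the isometry property, this extends to every $\psi\in L^1$. Both implications now follow from $\|(R^k)^\#(\psi^k-\psi)\|_1=\|\psi^k-\psi\|_1$. ∎

## B. Proof of Theorem 1, part 1

Let $M^k$ be a $\delta_k$-rival, with $\delta_k\to0$. It suffices to show that the laws of $V_D$ under $\pi$ converge in total variation to that of $M$. We use the factorization of Tian & Pearl (2002) and conditional ranks in the manner of Rosenblatt (1952).

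**Step 1: removing bounded edges.** Fix $j\in D$. In each model, discard the nodes after $j$ and replace $V_j$ by $a_j(V)$. The result, which we call the *starred model*, is a monotone SCM with the same errors. Only free edges enter $j$ in it.

The maps $\alpha^k(v)=(v_{<j},a^k_j(v))$ are triangular, and by (c) they converge to $\alpha$ as Lemma 1 requires. By (a) and that lemma, the starred observational densities satisfy $P^{*k}\to P^*$ in $L^1$.

**Step 2: following the algorithm.** In the starred models, define
$$Q_S(v)=\mu_S(g^*_S(v))\prod_{i\in S}\partial_ig^*_i(v).$$
For fixed values of the other coordinates, this is a density in $v_S$. It is positive and finite almost everywhere. Call $S$ *stable* if $Q^k_S\to Q_S$ in measure. Step 1 shows that $\{1,\dots,j\}$ is stable.

We use the following observation. If densities in $v_S$, depending on the other coordinates, converge in measure to such a density, then so do their marginals. To see this, multiply by a Gaussian density in the other coordinates and apply Scheffé's lemma.

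Line 2 of Algorithm 1 passes from $S$ to a subset $S'$ that receives no edge from $S\setminus S'$ in the starred graph. Integrating $Q_S$ over $v_{S\setminus S'}$ therefore gives $Q_{S'}$. So line 2 preserves stability.

In line 3, $S$ is split into $S_1\ni j$ and $S_2$. By (b),
$$\mathbb E_{P^{*k}}\left|1-\frac{Q^k_{S_1}Q^k_{S_2}}{Q^k_S}\right|=\|\mu^k_S-\mu^k_{S_1}\otimes\mu^k_{S_2}\|_1\le2\delta_k .$$
Since $P^{*k}\to P^*$ in $L^1$, the ratio tends to one in measure. If $S$ is stable, it follows that
$$Q^k_{S_1}Q^k_{S_2}\to Q_S=Q_{S_1}Q_{S_2}$$
in measure. These products are densities in $v_S$. Integrating out the nodes of $S$ after $i$ gives
$$H^k_i=Q^k_{S_1\cap[1,i]}\,Q^k_{S_2\cap[1,i]},$$
so $H^k_i\to H_i$ in measure. Now $Q^k_{S_1}=\prod_{i\in S_1}H^k_i/H^k_{i-1}$, with $H^k_0=1$. Hence $S_1$ is stable.

We conclude that $C_j$ is stable. Integrating out $v_j$ shows that $C_j\setminus\{j\}$ is stable too.

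**Step 3: conditional ranks.** Let $F_j$ be the conditional distribution function of $U_j$ given $U_{C_j\setminus\{j\}}$. In the original coordinates, put
$$R_j(v)=F_j\big(g_j(v)\mid g_{C_j\setminus\{j\}}(v)\big),$$
and define $R^k_j$ in the same way from $M^k$. With $q=Q_{C_j}/Q_{C_j\setminus\{j\}}$, we have $\partial_jR_j=(q\circ\alpha)\,\partial_ja_j$.

Let $\gamma$ be a Gaussian density in $v_{<j}$. By Step 2 and Scheffé's lemma, $\gamma q^k\to\gamma q$ in $L^1$. Lemma 1, applied to $\alpha^k$, gives $\gamma\,\partial_jR^k_j\to\gamma\,\partial_jR_j$ in $L^1$. Thus $\partial_jR^k_j\to\partial_jR_j$ in measure. Integrating in $v_j$ gives $R^k_j\to R_j$ in measure.

**Step 4: the intervention.** Define $R^k_j$ as above for each $j\in D$, and put $R^k_i(v)=v_i$ for $i\notin D$. Let $\nu^k$ be the density of $R^k(V)$ under $P^k$. By (a) and Lemma 1, $\nu^k\to\nu$ in $L^1$. Hence $\nu^k_D\to\nu_D$.

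For $j\in D$, the set $C_j$ avoids $X$, and each of its nodes has a path to $j$ inside it. Thus $C_j\subseteq D$, and $R^k_D(v)$ is a function of $g^k_D(v)$ alone. The vector $g^k_D(V)$ equals the errors of $D$ both before and after the intervention. Under $\pi$, therefore, $(V_X,R^k_D(V))$ has density $\pi\otimes\nu^k_D$.

All parents of $D$ lie in $D\cup X$. So $v\mapsto(v_X,R^k_D(v))$ is a triangular map on $\mathbb R^{X\cup D}$, with coordinates taken in topological order. A last application of Lemma 1 shows that the interventional densities of $V_{X\cup D}$ converge in $L^1$. ∎

## C. A digit that survives rescaling

We identify $\mathbb Z_m$ with $\{0,\dots,m-1\}$. The next lemma constructs an almost invariant function, in the spirit of Rokhlin's lemma. Selecting the minimum in a long window is the device used in min-wise hashing (Broder, 1997).

**Lemma 2.** *Let $m\ge2$ and $E\ge0$ be integers, let $s>1$ be transcendental, and let $\eta>0$. There are a Borel function $d:\mathbb R\to\mathbb Z_m$, Borel sets $O\subseteq\mathbb R$ and $\Gamma_r\subseteq\mathbb R$ for $r\in\mathbb Z_m$, and a constant $\kappa$ such that:*

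1. *every real number is within distance $\kappa$ of a point of each $\Gamma_r$;*
2. *$d(s^et+b)=d(t)+r$ for all $t\in O$, all $b\in\Gamma_r$ and all integers $|e|\le E$;*
3. *for any real random variable $Z$ with a density, as $k\to\infty$, the law of $d(kZ)$ tends to the uniform law and $\liminf\Pr(kZ\in O)\ge1-\eta$.*

*Proof.* Take an integer $w>2E$. Let $J=\{1-E,\dots,w+E\}$ and
$$x(t)=(s^it)_{i\in J}\in(\mathbb R/m\mathbb Z)^J.$$
Each coordinate has an integer part in $\mathbb Z_m$ and a fractional part in $[0,1)$. Among the indices $1,\dots,w$, select the first with the smallest fractional part. Let $d(t)$ be the integer part of that coordinate.

For $\tau>0$, let $\Omega$ be the open set of points of the torus such that:

- all fractional parts lie in $(\tau,1-\tau)$;
- any two fractional parts differ by more than $2\tau$;
- the smallest occurs at an index in $\{1+E,\dots,w-E\}$.

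By symmetry, the Haar measure of $\Omega$ tends to $(w-2E)/(w+2E)$ as $\tau\downarrow0$. Choose $w$ and then $\tau$ so that it exceeds $1-\eta$. Put $O=x^{-1}(\Omega)$. Let $\Gamma_r$ consist of those $b$ for which every coordinate of $x(b)$ is at distance less than $\tau$ from $r$.

The numbers $s^i$ are linearly independent over $\mathbb Q$. By Kronecker's theorem the associated linear flow on the torus is minimal. It therefore visits each nonempty open set with bounded gaps, which proves claim 1.

For $1\le i\le w$ we have $x_i(s^et+b)=x_{i+e}(t)+x_i(b)$. Suppose $t\in O$ and $b\in\Gamma_r$. The second term adds $r$ to each integer part and preserves the order of the fractional parts. The windows $\{1,\dots,w\}$ and $\{1+e,\dots,w+e\}$ both contain the overall minimizing index of $x(t)$. This proves claim 2.

Every nontrivial character of the torus, composed with $x$, has nonzero frequency. By the Riemann–Lebesgue lemma, $x(kZ)$ converges in law to Haar measure. The set $\Omega$ is open. The rule defining $d$ is continuous almost everywhere on the torus, and its value is uniform under Haar measure. Claim 3 follows from the portmanteau theorem. ∎

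## D. Proofs of Theorem 2, Theorem 1 (part 2) and Corollary 1

Let $C$ be the tree in Theorem 2 and let $C^\circ=C\setminus\{j\}$. Fix $m\ge2$ and the finitely many policies. Let $U\sim\mu$, and let $\mathbf e_j$ be the $j$th unit vector.

**Proposition 2.** *For each small $\eta>0$ there are mechanisms $\tilde g$, errors $\tilde U$, a random variable $T\in\mathbb Z_m$, and a smooth function $\xi$ of the free parents of $j$ with values in $[0,m]$, having the following properties. Here $\tilde V$ and $\tilde V^\pi$ are the observational and interventional solutions, and limits are taken as $\eta\downarrow0$.*

- *(i) Outside $C^\circ$, $\tilde g_i=g_i$ and $\tilde U_i=U_i$. Everywhere, $|\tilde g_i-g_i|\le\eta$ and $|\partial_i\tilde g_i/\partial_ig_i-1|\le\eta$.*
- *(ii) Attach $(U_i,\tilde U_i)$ to each node $i$, and also attach $T$ to $j$. For each $(A,B)\in\mathcal I$, the variables attached to $A$ are independent of those attached to $B$. For every $L$, the vector $\tilde U+LT\mathbf e_j$ has a positive density.*
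- *(iii) The laws of $\tilde V$ and $\tilde V^\pi$ converge to $P$ and $P^\pi$ in total variation.*
- *(iv) $\Pr(\xi(\tilde V)=T)\to1$.*
- *(v) $\Pr(T=r,\ \xi(\tilde V^\pi)=r')\to1/m^2$ for all $r,r'\in\mathbb Z_m$.*

*If $M$ has additive errors, the mechanisms $\tilde g$ can be taken additive.*

*Proof.* For each $c\in C^\circ$, select the first edge of a shortest path of the kind required in Definition 3. The selected edges form a tree directed toward $j$, and those entering $j$ are free. Write $tp(i)$ for the parents of $i$ in this tree. Let $\bar P$ be the average of $P$ and the laws $P^\pi$. It has a density.

**Step 1: affine pieces.** Fix a compact cube of $\bar P$-probability above $1-\eta$. For $c\in C^\circ$, tile the space of $(v_c,v_{Pa(c)})$ by boxes with side $h$ along $v_c$ and side $h^2$ along the other axes. Keep the finitely many boxes that meet the projection of the cube.

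On each such box $\Delta$, let $\chi_\Delta$ be a rescaled copy of one smooth cutoff with values in $[0,1]$. It is supported inside $\Delta$ and equals one on a *core* occupying a fraction $1-\eta$ of the volume. Thus $\partial_c\chi_\Delta=O(1/h)$.

Choose a transcendental $s\in(1,1+h)$. Let $v^\Delta$ be the center of $\Delta$, and let $e_\Delta$ be the integer with $s^{e_\Delta}\le\partial_cg_c(v^\Delta)<s^{e_\Delta+1}$. Put
$$\ell_\Delta(v)=g_c(v^\Delta)+s^{e_\Delta}(v_c-v^\Delta_c).$$
Since $g_c$ is $C^1$, we have $\ell_\Delta-g_c=o(h)$ and $\partial_c(\ell_\Delta-g_c)=o(1)$ on $\Delta$, uniformly over the boxes. Hence $\sum_\Delta\chi_\Delta(\ell_\Delta-g_c)$ and its $v_c$-derivative tend to zero uniformly as $h\downarrow0$.

Fix $h$ so that, for every $c$, these two quantities are at most $\eta/2$ and $(\eta/2)\,\partial_cg_c$ in absolute value. Also require that the cores have $\bar P$-probability above $1-3\eta$. This is possible because the indicator of the cores of the full tiling converges weakly to the constant $1-\eta$.

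**Step 2: steering the digits.** Apply Lemma 2 with $E=\max|e_\Delta|$. For a large $k$, write
$$d_k(t)=d(kt),\qquad \sigma_i(v)=\sum_{a\in tp(i)}d_k(v_a)\in\mathbb Z_m .$$
By inner regularity, for each $i\in C$ there are smooth functions $\psi_{i,r}$ of $v_{tp(i)}$, with values in $[0,1]$ and disjoint supports, such that $\psi_{i,\sigma_i(v)}(v)=1$ outside a set of $\bar P$-probability at most $\eta$. If $tp(i)$ is empty, these functions are constants.

Choose numbers $|\beta_{\Delta,r}|\le\kappa$ with
$$k\big(g_c(v^\Delta)-s^{e_\Delta}v^\Delta_c\big)+\beta_{\Delta,r}\in\Gamma_{-r}.$$
Define
$$\tilde g_c=g_c+\sum_\Delta\chi_\Delta\Big(\ell_\Delta-g_c+\frac1k\sum_r\beta_{\Delta,r}\psi_{c,r}\Big),\qquad \xi=\sum_{r=0}^{m-1}r\,\psi_{j,r}.$$
The functions $\psi_{c,r}$ do not depend on $v_c$, so the bounds in (i) hold for large $k$. In particular, $\tilde g_c$ defines a monotone mechanism.

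Suppose $v$ lies in the core of $\Delta$ and $\psi_{c,\sigma_c(v)}(v)=1$. Then $k\tilde g_c(v)=s^{e_\Delta}kv_c+b$ with $b\in\Gamma_{-\sigma_c(v)}$. If also $kv_c\in O$, Lemma 2 gives
$$d_k(\tilde g_c(v))=d_k(v_c)-\sigma_c(v). \tag{2}$$
Call $v$ *good* if (2) holds for all $c\in C^\circ$ and $\xi(v)=\sigma_j(v)$. For large $k$, the good set has $\bar P$-probability at least $1-6n\eta$.

If $M$ has additive errors, skip Step 1. Take $d(t)=\lfloor t\rfloor\bmod m$, $O=\mathbb R$ and $\Gamma_r=r+m\mathbb Z$, which satisfy Lemma 2 with $E=0$. Round $k\varphi_c$ down to an integer congruent to $\sigma_c$ modulo $m$. This integer is constant on each of finitely many disjoint compact sets of parent values, of total $\bar P$-probability above $1-\eta$. Using cutoffs around those sets, we obtain a $C^1$ function $\tilde\varphi_c$ within $(m+1)/k$ of $\varphi_c$ such that $k\tilde\varphi_c$ equals the rounded value on them. Then $\tilde g_c=v_c-\tilde\varphi_c$ satisfies (2) there. The rest of the proof is unchanged.

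**Step 3: the errors.** Choose $b_r\in\Gamma_r$ with $|b_r|\le\kappa$. Let $N_c$, for $c\in C^\circ$, be independent uniform elements of $\mathbb Z_m$, independent of $U$. Put
$$\tilde U_c=U_c+b_{N_c}/k,\qquad T_c=d_k(U_c)+N_c,\qquad T=\sum_{c\in C^\circ}T_c\pmod m.$$
The $T_c$ are independent and uniform, and jointly independent of $U$. Each $\tilde U_c$ is a function of $(U_c,T_c)$. By Lemma 2,
$$d_k(\tilde U_c)=T_c\quad\text{whenever }kU_c\in O. \tag{3}$$
For large $k$, this event has probability above $1-2\eta$, and $\kappa/k<\eta$.

To prove (ii), fix $(A,B)\in\mathcal I$. The blocks $(U_A,T_{A\cap C^\circ})$ and $(U_B,T_{B\cap C^\circ})$ are independent. This settles the case $j\notin A\cup B$, so suppose $j\in A$. If $C\subseteq A$, then $T$ is a function of the first block. Otherwise, because $C$ is not split, some $c\in C^\circ$ lies outside $A\cup B$. Its summand $T_c$ makes $T$ independent of both blocks together. In either case the required independence holds.

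The vector $\tilde U_{-j}$ is an independent random translate of $U_{-j}$, so it has a positive density. Both $\tilde U_{-j}$ and $T$ are functions of $(U_{-j},N)$, given which $U_j$ has a positive density. This completes (ii).

**Step 4: the limits.** Continuity of translation in $L^1$ gives $\tilde\mu\to\mu$. Apply Lemma 1 to the maps $\tilde g$ and $v\mapsto(v_X,\tilde g_{-X}(v))$. This proves (iii), so $\tilde V$ and $\tilde V^\pi$ are good with probability tending to one.

Summing (2) over $C^\circ$ telescopes to
$$\sum_{c\in C^\circ}d_k(\tilde g_c(v))=\sigma_j(v).$$
Since $\tilde g_c(\tilde V)=\tilde U_c$, equation (3) gives (iv).

Let $C'$ consist of the nodes of $C^\circ$ whose tree path to $j$ contains no node of $X$. Let $X'$ consist of the nodes of $X\cap C$ whose tree child lies in $C'\cup\{j\}$. The set $X'$ is nonempty, because $C$ meets $X$ and $j\notin X$. Summing (2) over $C'$ and using (3) gives, with probability tending to one,
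$$\xi(\tilde V^\pi)=\sum_{c\in C'}T_c+\sum_{c\in X'}d_k(\tilde V^\pi_c)\pmod m .$$
The last sum depends only on the draw from $\pi$, so it is independent of all the $T_c$. Its law tends to the uniform law as $k\to\infty$: condition on all but one treatment coordinate, leaving one in $X'$, and apply Lemma 2. Take $k$ large enough that this law is within $\eta$ of uniform for each policy. Since $T$ is uniform, (v) follows. ∎

**Proof of Theorem 2.** Let $j=i_0\to\dots\to i_l=y$ be a path avoiding $X$. Choose $m>2/\delta$. Choose $\rho$ with $P(\max_i|V_i|\ge\rho)<\delta/2$. Let $\zeta$ be a smooth function with values in $[0,1]$ that vanishes on $[-\rho,\rho]$ and equals one outside $[-\rho-1,\rho+1]$.

Define $M'$ with errors $U'=\tilde U+LT\mathbf e_j$. Use the mechanisms of Proposition 2, except that
$$f'_j(v_{Pa(j)},u)=f_j\big(v_{Pa(j)},\,u-L\xi(v)\big),$$
$$f'_{i_p}=\big(1-\zeta(v_{i_{p-1}})\big)f_{i_p}+\zeta(v_{i_{p-1}})\,(v_{i_{p-1}}+u),\qquad 1\le p\le l .$$
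This is a monotone SCM, additive if $M$ is. The nodes $i_1,\dots,i_l$ are descendants of $j$, so they lie outside $C$.

We check Definition 1, with estimates that do not depend on $L$.

*Condition (a).* If $\xi(\tilde V)=T$ and $\max_i|\tilde V_i|<\rho$, then $V'=\tilde V$. By (iii) and (iv), $\mathrm{TV}(P',P)\le\delta/2+o(1)$.

*Condition (b).* By (ii), every restriction in $\mathcal I$ holds exactly.

*Condition (c).* We have $a'_j=a_j$, because $\xi$ involves only free parents. For the nodes $i_1,\dots,i_l$, we have $a'_i=a_i$ on the open set where all coordinates are below $\rho$ in absolute value. For $c\in C^\circ$, the number $a'_c(v)$ solves $\tilde g_c(a'_c,v^0_{Pa(c)})=\tilde g_c(v)$, and
$$\partial_ca'_c(v)=\partial_c\tilde g_c(v)\big/\partial_c\tilde g_c(a'_c,v^0_{Pa(c)}).$$
By (i), both converge pointwise to their baseline values. All other mechanisms are unchanged.

Thus, for small $\eta$, the model $M'$ is a $\delta$-rival for every $L$.

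Under a policy, the proper ancestors of $j$ take the same values as in $\tilde V^\pi$. Hence
$$V'_j=f_j\Big(\tilde V^\pi_{Pa(j)},\;U_j+L\big(T-\xi(\tilde V^\pi)\big)\Big).$$
By (v), the events $\{T>\xi(\tilde V^\pi)\}$ and $\{T<\xi(\tilde V^\pi)\}$ each have probability tending to $(1-1/m)/2$. Fix $\eta$ so small that both exceed $1/2-\delta/2$ under each policy.

Now let $L\to\infty$. On these two events, $V'_j$ tends to $+\infty$ and $-\infty$, respectively. Eventually $V'_y=V'_j+U_{i_1}+\dots+U_{i_l}$, so $V'_y$ has the same limit. For large $L$, this gives (1).

To obtain $P'=P$, run the construction with $\delta/3$ in place of $\delta$. Then keep the mechanisms and replace the error law by the law of $g'(V)$ with $V\sim P$. Since $g'$ is a diffeomorphism, the new law has a positive density and is within $\delta/3$ of the old one. Each distance in (b) is then at most $\delta$. Each interventional probability moves by at most $\delta/3$, and (c) is unaffected. ∎

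**Proof of Theorem 1, part 2.** Let $0<\varepsilon<\delta$, and choose $t$ with $P^\pi(|V_y|>t)<\varepsilon$. Theorem 2 gives an $\varepsilon$-rival with $P'^{\pi}(|V_y|>t)>1-2\varepsilon$. It is also a $\delta$-rival, so $W(\delta)\ge1-3\varepsilon$. Let $\varepsilon\downarrow0$. ∎

**Proof of Corollary 1.** Use the additive construction with $\zeta\equiv0$, so that $\mathrm{TV}(P',P)\to0$ as $\eta\downarrow0$. Let $\lambda\ne0$ be the total effect in the statement, with $\lambda=1$ if $j=y$. The descendants of $j$ keep their linear mechanisms. Under a policy, therefore,
$$V'_y=\tilde V^\pi_y+\lambda L\big(T-\xi(\tilde V^\pi)\big).$$
By (iii) and (v), we can fix $m$ and $L$ so that (1) holds with $\delta/2$ in place of $\delta$ for all small $\eta$. Then $|g'_i-g_i|\le H:=Lm+1$ for all $i$, uniformly in $\eta$.

Fix $\varepsilon\in(0,1)$ and form auxiliary errors $\hat U$. Independently at each node, set $\hat U_i=U'_i$ with probability $1-\varepsilon$. Otherwise let $\hat U_i$ be $U_i$ plus an independent uniform variable on $[-H-1,H+1]$. By (ii), $\hat U$ satisfies $\mathcal I$ exactly. Let $\hat P$ be the density generated by $\hat U$ and the mechanisms $f'$. Clearly $\hat P\ge(1-\varepsilon)^nP'$.

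All Jacobians equal one. The event that every node takes the second option therefore gives
$$\hat P(v)\ge\Big(\frac{\varepsilon}{2H+2}\Big)^n\int_{[-1,1]^n}\mu(g(v)+w)\,dw\ge c\,P(v),$$
with $c>0$ independent of $\eta$. The last inequality holds because a Gaussian density with covariance $\Sigma$ satisfies
$$\mu(u+w)+\mu(u-w)\ge2\mu(u)\exp(-w^\top\Sigma^{-1}w/2).$$
Consequently,
$$\log(P/\hat P)\le\min\{-\log c,\ -n\log(1-\varepsilon)+\log(P/P')\}.$$
Since $P/P'\to1$ in $P$-probability, $\limsup_{\eta\downarrow0}\mathrm{KL}(P\,\|\,\hat P)\le-n\log(1-\varepsilon)$.

Finally, keep the mechanisms $f'$ and let $\mu''$ be the law of $g'(V)$ with $V\sim P$. This model has observational law $P$. For $(A,B)\in\mathcal I$,
$$I(U''_A;U''_B)\le\mathrm{KL}(\mu''_{A\cup B}\,\|\,\hat\mu_A\otimes\hat\mu_B)\le\mathrm{KL}(\mu''\,\|\,\hat\mu)=\mathrm{KL}(P\,\|\,\hat P).$$
Choose $\varepsilon$ and then $\eta$ small, so that the right side is at most $\delta$. Because $\mathrm{TV}(\mu'',\mu')=\mathrm{TV}(P,P')\to0$, the model is also a $\delta$-rival satisfying (1). ∎
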